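# Testing whether a mean difference lies in the principal space: optimal local power under Gaussian spiked covariance, above and below the BBP threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies whether the difference of two $p$-variate normal means lies in the unknown principal space of a spiked covariance matrix. The number of spikes is fixed, the noise is isotropic and $n/p$ is bounded, with no upper limit on $p$. We determine the asymptotic maximin power against local alternatives. It equals the power for a known principal space, with the signal multiplied by an explicit factor of Szegő type. The spikes may lie above, at or below the Baik–Ben Arous–Péché (BBP) threshold. We assume that the standardized mean difference along each spike is bounded, and that spikes at or below the threshold have distinct positive limiting strengths and each carry a nonvanishing part of that difference. Under these conditions the detection rate for a known principal space survives even where principal component analysis fails. We construct a test that attains the bound when its tuning constant is close enough to one. Its asymptotic level holds uniformly over all spike strengths and all distributions of the factors.

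Keywords: high dimension, mean test, orthogonal complement of principal space, power envelope, spiked covariance, weak factors

## 1. Introduction

Let $X_{k1},\dots,X_{kn_k}$, $k=1,2$, be independent samples from $N_p(\mu_k,\Sigma)$, where $\Sigma=V\Lambda V^T+\sigma^2I_p$ and $V$ is an unknown $p\times r$ matrix with orthonormal columns. We study the problem

$$H_0:\mu_1-\mu_2\in\operatorname{span}(V)\quad\text{vs.}\quad H_1:\mu_1-\mu_2\notin\operatorname{span}(V).\tag{1}$$

For the hypothesis $\mu_1=\mu_2$, the tests of Bai and Saranadasa (1996) and Chen and Qin (2010) lose power when the spikes are large. Wang and Xu (n.d.) therefore project the data on an estimate of the orthogonal complement $\tilde V$ of $V$. Their statistic estimates $\|\tilde V^T(\mu_1-\mu_2)\|^2$, a quantity that vanishes exactly under the null hypothesis of (1). Their theory covers strong spikes, $p=o(n^2)$, and mean differences that are small in every direction.

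Later work has refined the test of equality. See Wang and Xu (2018), Aoshima and Yata (2018) and, most recently, P. Wang (2026), who attains the known-covariance maximin power against shifts orthogonal to $V$. J. Wang et al. (2026) note that a projection test addresses a hypothesis of the form (1), but they develop their theory for means with no component along $V$.

That component is often the main part of the difference. Under (1), the groups may differ as much as they like through the common factors. In the Monday-effect example of Wang and Xu, (1) asks whether there is any effect beyond a movement of the market. Restrictions of this form express exact factor pricing (cf. Ross, 1976) and strong factorial invariance (Meredith, 1993). They also arise when latent confounders are removed from expression data (Leek and Storey, 2007).

For observed factors, Shanken (1992) found the variance inflation caused by estimating the loadings. Tests with latent factors include Giglio et al. (2021) and Liu et al. (2026). The harder case is that of spikes of order $\sigma^2\sqrt{p/n}$. There the sample principal space is inconsistent, and below the BBP threshold it is asymptotically orthogonal to the true one (Baik et al., 2005; Paul, 2007). In this regime Onatski et al. (2013) found the power envelope for detecting a spike, and Lettau and Pelger (2020) showed that the mean helps to estimate weak factors. We know of no earlier optimality result for (1) in this regime.

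We find the asymptotic maximin power for (1) when $r$ is fixed, $n/p$ is bounded and the regularity conditions of Assumption 4 hold. It is

$$\Phi(-z_{1-\alpha}+\eta\delta),$$

where $\delta$ is the noncentrality available when $V$ is known, and

$$\eta=\prod_{j=1}^r\min(1,\omega_j^2)\,\exp\Big\{-\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\sum_{j=1}^r\frac{\kappa_j(y+\omega_j)^2}{|1-\omega_je^{i\varphi}|^2}\Big)d\varphi\Big\}.\tag{2}$$

Here $y=\sqrt{n/p}$, $\omega_j$ is the $j$th spike in units of the BBP threshold, and $\kappa_j$ is the squared standardized mean difference along it. Since $\eta>0$, membership in the principal space can be tested at the oracle rate even when every spike is below the threshold.

Section 2 gives the model and Section 3 constructs the test. Section 4 states the main results. Section 5 treats unequal covariance matrices, Section 6 evaluates (2), and Section 7 concludes. Proofs are in the Appendix.

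## 2. Model and assumptions

Put $n=n_1+n_2-2$, $\tau=1/n_1+1/n_2$ and $y=\sqrt{n/p}$. Let $S$ be the pooled sample covariance matrix, and write

$$Y=\tau^{-1/2}(\bar X_1-\bar X_2),\qquad\theta=\tau^{-1/2}(\mu_1-\mu_2).$$

**Assumption 1.** *The number $r$ is fixed and known, $n\to\infty$, and $y\le y_{\max}$ for a constant $y_{\max}$.*

The samples need not be balanced, and $p$ may grow arbitrarily fast.

**Assumption 2.** *$X_{ki}=\mu_k+VU_{ki}+Z_{ki}$, where $V=(v_1,\dots,v_r)$ has orthonormal columns. The $Z_{ki}$ are i.i.d. $N_p(0,\sigma^2I_p)$ and independent of the collection $(U_{ki})$.*

The level of our test needs nothing more. For power we use the Gaussian spiked model.

**Assumption 3.** *The $U_{ki}$ are i.i.d. $N_r(0,\Lambda)$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\lambda_1\ge\dots\ge\lambda_r>0$.*

In this model define

$$\omega_j=\frac{y\lambda_j}{\sigma^2},\qquad\kappa_j=\frac{(v_j^T\theta)^2}{n(\lambda_j+\sigma^2)},\qquad\delta=\frac{\|\tilde V^T\theta\|^2}{\sigma^2\sqrt{2p}}.\tag{3}$$

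**Assumption 4.** *$y\to y^*\ge0$, $\omega_j\to\omega_j^*\in(0,\infty]$, $\kappa_j\to\kappa_j^*<\infty$ and $\delta\to\delta^*<\infty$. The limits $\omega_j^*$ that are at most one are distinct, and each of them has $\kappa_j^*>0$.*

Spikes above the threshold may be tied, may diverge at different rates, and may have $\kappa_j^*=0$.

For $\vartheta=(\omega,\kappa)$ and complex $\zeta$, let

$$k_j(\zeta)=\frac{y+\omega_j}{1-\omega_j\zeta},\qquad m_\vartheta=\sum_j\kappa_jk_j,\qquad h_\vartheta=1+\sum_j\kappa_j|k_j|^2,$$

with $k_j=-1/\zeta$ when $\omega_j=\infty$. Write $\langle f\rangle$ for the average of $f$ over the unit circle. From now on $\eta$ denotes $\prod_j\min(1,\omega_j^2)\exp(-\langle\log h_\vartheta\rangle)$ evaluated at the limits in Assumption 4.

## 3. Methodology

### 3.1. Motivation

Projection on the sample complement $\hat{\tilde V}$ does not work for (1), even with a strong spike. Take $r=1$, $\sigma=1$ and $1\ll p/n\ll\lambda_1$. By Theorem 10 of Wang and Xu (n.d.), $\|\hat{\tilde V}^Tv_1\|^2\asymp p/(n\lambda_1)$. Under $H_0$ this gives $\|\hat{\tilde V}^T\theta\|^2\asymp\kappa_1p$, whereas the signal we seek has order $\sqrt p$.

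We use instead the way $Y$ is spread over all the sample principal components. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $nS$, and define

$$\hat\sigma^2=\frac{\sum_{i>r}\ell_i}{p(n-r)},\qquad x(\zeta)=n+p+\sqrt{np}\,(\zeta+\zeta^{-1})=\frac{p(1+y\zeta)(y+\zeta)}{\zeta},$$

$$\hat m(\zeta)=\frac{y+\zeta}{y\zeta}\,Y^T\{\hat\sigma^2x(\zeta)I_p-nS\}^{-1}Y-\frac1y.$$

Lemma 3 shows that $\hat m$ is approximately $m_\vartheta+\delta\sqrt{2/n}$ plus noise. Informally, the coefficients of the noise form a stationary series with spectral density $2h_\vartheta^2/n$.

Let $P(\zeta)=\prod_j(1-\omega_j\zeta)$. Multiplication by $P^2$ turns $m_\vartheta$ and its derivatives in $\vartheta$ into polynomials of degree less than $2r$. It turns the constant signal into a polynomial of degree $2r$. So the signal can be separated from the nuisance in exactly one coefficient, and the later coefficients help to predict the noise in that one. By the Szegő–Kolmogorov formula, the prediction variance is the geometric mean of the spectral density. This suggests both (2) and the following test.

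### 3.2. New test

Fix $\rho\in(0,1)$ and put $\rho_i=\rho+i(1-\rho)/4$ for $i=1,2,3$. Let

$$\Theta=\{(\omega,\kappa):\ \infty>\omega_1\ge\dots\ge\omega_r\ge-\tfrac12\min(1,y),\ \kappa_j\ge0\}.$$

For $\vartheta\in\Theta$, the function $|P|^2h_\vartheta$ on the unit circle is a nonnegative even trigonometric polynomial of degree at most $r$. By the Fejér–Riesz theorem (Grenander and Szegő, 1958), it has a unique representation

$$|P|^2h_\vartheta=c_\vartheta\prod_{j=1}^r|\zeta-\beta_j|^2,\qquad|\beta_j|\le1.\tag{4}$$

Move each $\beta_j$ of modulus greater than $\rho$ radially to modulus $\rho$. Let $\Pi$ be the real monic polynomial with the resulting zeros, and put

$$w_\vartheta=P/\Pi,\qquad\varsigma_\vartheta=\langle|w_\vartheta|^4h_\vartheta^2\rangle^{1/2}.$$

For $j\le r$, let $\hat\zeta_j\in(0,1]$ solve $x(\hat\zeta_j)=\max\{\ell_j/\hat\sigma^2,x(1)\}$. Let $\varrho$ be the smallest point of $[\rho_1,\rho_2]$ at maximal distance from $\{\hat\zeta_1,\dots,\hat\zeta_r,1/y\}$. Define

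$$T(\vartheta)=\frac{\sqrt{n/2}}{\varsigma_\vartheta}\oint_{|\zeta|=\varrho}w_\vartheta(\zeta)^2\,\hat m(\zeta)\,\frac{d\zeta}{2\pi i\zeta}.\tag{5}$$

Following Berger and Boos (1994), we remove $\vartheta$ by optimizing over a confidence set. Write $\|\cdot\|_\varrho$ for the supremum on $|\zeta|=\varrho$. Let $\mathcal C$ consist of the $\vartheta\in\Theta$ such that

$$\max_j\Big|\frac1{\max(\omega_j,1/\rho_3)}-\min(\hat\zeta_j,\rho_3)\Big|\le n^{-1/3},\qquad\|\hat m-m_\vartheta\|_\varrho\le n^{-1/3}(1+\|\hat m\|_\varrho).\tag{6}$$

The test rejects $H_0$ when

$$T_{\min}=\inf_{\vartheta\in\mathcal C}T(\vartheta)>z_{1-\alpha},$$

where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and $\inf\emptyset=\infty$.

**Remark 1.** The test is invariant under a common shift, orthogonal transformation or rescaling of the observations. It does not estimate $V$.

## 4. Theoretical results

We begin with the statistic at the true nuisance parameter.

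**Proposition 1.** *Suppose Assumptions 1–3 hold, $\delta=O(1)$, and $\vartheta$ is given by (3). Then $\Pr(\vartheta\in\mathcal C)\to1$ and*

$$T(\vartheta)-\delta\,\varsigma_\vartheta^{-1}\prod_j\omega_j^2\xrightarrow{\mathcal L}N(0,1).$$

A conditional version of this result gives the level.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\rho\in(0,1)$,*

$$\limsup_{n\to\infty}\ \sup\ \Pr(T_{\min}>z_{1-\alpha})\le\alpha.$$

*The supremum is over all $p$ with $y\le y_{\max}$, all $V$ and $\sigma$, all joint laws of $(U_{ki})$, and all means satisfying $H_0$.*

Next we bound the power of every test. Let $\mathcal A_n$ be the set of all $(\mu_1,\mu_2,\Sigma)$ with given values of (3).

**Theorem 2.** *Suppose Assumptions 1–4 hold. Let $\phi_n$ be any tests whose size over the null hypothesis of the Gaussian spiked model is at most $\alpha+o(1)$. Then*

$$\limsup_{n\to\infty}\ \inf_{\mathcal A_n}\mathrm E\phi_n\le\Phi(-z_{1-\alpha}+\eta\delta^*).$$

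The power of the new test is constant on $\mathcal A_n$, so the next theorem shows that this bound is exact.

**Theorem 3.** *Under Assumptions 1–4 there is $\rho^*<1$, depending only on $(y^*,\omega^*,\kappa^*)$, such that for every $\rho\in(\rho^*,1)$,*

$$\Pr(T_{\min}>z_{1-\alpha})\to\Phi(-z_{1-\alpha}+\eta\delta^*).$$

**Remark 2.** If every $\omega_j^*=\infty$, then $\eta=1/(1+\sum_j\kappa_j^*)$, which has the form of the correction of Shanken (1992). Under the spike and local-alternative conditions of Wang and Xu (n.d.), also $\kappa^*=0$, and so $\eta=1$ with no condition on $p/n^2$.

**Remark 3.** For one spike, dropping the stars, the identity $\exp\langle\log(b-2\omega\cos\varphi)\rangle=(b+\sqrt{b^2-4\omega^2})/2$ gives

$$\eta=\frac{b-\sqrt{b^2-4\omega^2}}2,\qquad b=1+\omega^2+\kappa(y+\omega)^2.\tag{7}$$

When $\kappa>0$, this is analytic in $\omega\in(0,\infty)$. The optimal power therefore has no phase transition at the BBP threshold.

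**Remark 4.** The condition $\kappa_j^*>0$ below the threshold cannot simply be dropped. Let $r=1$, $y^*>0$, $\omega^*<1$ and $v_1\perp\theta$. Averaging $v_1$ over the unit sphere of $\theta^\perp$ gives a law mutually contiguous with the law without a spike (Onatski et al., 2013). The latter is a limit of null laws, obtained by taking $v_1\parallel\theta$ and $\lambda_1\downarrow0$. The maximin power then stays bounded away from one, however large $\delta$ is.

## 5. Unequal variance

Suppose now that $\Sigma_k=V_k\Lambda_kV_k^T+\sigma^2I_p$, where $V_k$ has $r_k$ columns and the noise variance is common. Wang and Xu (n.d., Remark 8) point out that consistent estimates of the two principal spaces need not give a consistent estimate of their sum. Our test does not require one.

**Corollary 4.** *Under Assumption 1 with $r=r_1+r_2$, the test has asymptotic level at most $\alpha$ for the hypothesis $\mu_1-\mu_2\in\operatorname{span}(V_1,V_2)$, uniformly in $V_1,V_2,\Lambda_1,\Lambda_2$.*

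Indeed, Assumption 2 holds with any $V$ whose span contains both spaces, and Theorem 1 applies. We make no optimality claim for this case.

## 6. Numerical values

Table 1 evaluates (7). The strong-spike formula in the last column can greatly overstate what is attainable at finite strength.

Table 1: The efficiency $\eta$ for one spike

| $y$ | $\kappa$ | $\omega=0.5$ | $\omega=1$ | $\omega=2$ | $\omega=\infty$ |
|---|---|---|---|---|---|
| 0 | 0.1 | 0.242 | 0.730 | 0.886 | 0.909 |
| 0 | 1 | 0.191 | 0.382 | 0.469 | 0.500 |
| 1 | 0.1 | 0.195 | 0.537 | 0.781 | 0.909 |
| 1 | 1 | 0.073 | 0.172 | 0.292 | 0.500 |

## 7. Concluding remarks

Under Assumptions 1–4, formula (2) is the exact cost of not knowing the principal space in problem (1). Each spike below the threshold costs a factor $\omega_j^2$, and the mean difference inside the space costs the geometric mean of $h_\vartheta$.

The results are asymptotic, and we have not studied finite-sample accuracy. Our power statements concern local alternatives. We have not found the envelope for tied spikes at or below the threshold, for growing $r$, or for anisotropic noise.

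## Appendix

We take $\sigma=1$ and write $\nu=p-r$, $x=x(\zeta)$ and $\gamma=y\zeta/(1+y\zeta)$, so that $x\gamma=n+\sqrt{np}\,\zeta$. Transposes do not include complex conjugation. We use two standard facts.

**(F1)** With probability at least $1-2e^{-a^2/2}$, the nonzero singular values of a $\nu\times n$ standard Gaussian matrix lie in $[|\sqrt\nu-\sqrt n|-a,\sqrt\nu+\sqrt n+a]$ (Davidson and Szarek, 2001).

**(F2)** For polynomials of bounded degree in Gaussian variables, boundedness in probability implies boundedness in $L^2$, and convergence to zero in probability implies convergence in $L^2$ (Janson, 1997, Chapter 6).

Let $Z$ be a $\nu\times n$ standard Gaussian matrix, and put

$$H=Z^TZ,\qquad R=(x-H)^{-1},\qquad N=\frac{x(x-ZZ^T)^{-1}}{1+y\zeta}=\frac{I+ZRZ^T}{1+y\zeta}.$$

If $d=n+p+\sqrt{np}\,\bar d$, then $x-d=\sqrt{np}(1-\bar d\zeta+\zeta^2)/\zeta$. By (F1), all nonzero eigenvalues of $H$ have $|\bar d|\le2+o_P(1)$. Zero is an eigenvalue of $H$ only if $y\ge1-o(1)$, and of $ZZ^T$ only if $y<1$. Hence on any disc $|\zeta|\le\rho'<1$, with probability tending to one, $R/\gamma$, $RZ^T$ and $N$ are analytic and

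$$\|R/\gamma\|\lesssim n^{-1},\qquad\|RZ^T\|\lesssim n^{-1/2},\qquad\|N\|\lesssim y^{-1},\qquad\|N\|_F^2\lesssim p.\tag{8}$$

For $p\asymp n$, the first two lemmas are of a familiar type; see Bai et al. (2007). We prove them because $p/n$ is unrestricted here.

**Lemma 1.** *Define $e$ by $\operatorname{tr}R=\gamma(1+e)$. Uniformly on compact subsets of the unit disc,*

$$e=O_P(1/n),\qquad\operatorname{tr}RH=\sqrt{np}\,\zeta+O_P(1/y),\qquad\operatorname{tr}N=p+O_P(1/y).$$

*Proof.* Let $f=e\{1-\zeta^2-\zeta(y+\zeta)e\}$. From $\operatorname{tr}RH=x\operatorname{tr}R-n$ we get

$$\operatorname{tr}RH-(p+\operatorname{tr}RH)\operatorname{tr}R=\frac{nf}{1+y\zeta}.$$

Take a nonreal $\zeta$ with $|\zeta|=\rho'$. Then $\|R\|\lesssim(np)^{-1/2}|\operatorname{Im}\zeta|^{-1}$ and $|e|\lesssim|\operatorname{Im}\zeta|^{-1}$ deterministically. Gaussian integration by parts gives

$$\mathrm E\operatorname{tr}RH=\mathrm E\{(\nu+\operatorname{tr}RH)\operatorname{tr}R+\operatorname{tr}R^2H\},$$

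so $|\mathrm Ef|\lesssim n^{-1}|\operatorname{Im}\zeta|^{-2}$. Since $\nabla_Z\operatorname{tr}R=2ZR^2$, the Gaussian Poincaré inequality gives $\operatorname{Var}f\lesssim n^{-2}|\operatorname{Im}\zeta|^{-6}$. Thus $\mathrm E|nf|^{1/4}\lesssim|\operatorname{Im}\zeta|^{-3/4}$, which is integrable over the circle.

On the event (8), $|f|^{1/4}$ is subharmonic. Therefore $\sup|f|=O_P(1/n)$ on every smaller disc. On such a disc $|f|\gtrsim|e|$ whenever $|e|$ is below a small constant. Since $e(0)=0$, continuity along rays gives $\sup|e|=O_P(1/n)$.

The second claim follows at once. The third follows from $(1+y\zeta)\operatorname{tr}N=\nu+\operatorname{tr}RH$, with the maximum principle used near $-1/y$. □

**The canonical model.** An orthogonal transformation of the observation index turns the data into the scaled grand mean, $Y$, and a $p\times n$ matrix $W$ with $WW^T=nS$. We consider laws of the form

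$$W^TV=GM,\qquad V^TY=M^T(\sqrt n\chi+\epsilon),\qquad\tilde V^TW=Z,\qquad\tilde V^TY=\tilde Y\sim N(0,(1+t/p)I_\nu).\tag{9}$$

The invertible $r\times r$ matrix $M$, the vector $\chi$ and the number $0\le t=O(\sqrt p)$ are nonrandom. The variables $G,\epsilon,Z,\tilde Y$ are independent. There are two cases:

- **(G)** $G$ and $\epsilon$ are standard Gaussian.
- **(H)** $G/\sqrt n$ is a uniformly distributed $n\times r$ orthonormal frame, and $\epsilon=0$.

For orthogonally invariant statistics, Assumption 3 may be replaced by case (G) with

$$M=(I+\Lambda)^{1/2},\qquad\chi_j=\kappa_j^{1/2},\qquad t=\sqrt{2p}\,\delta,\tag{10}$$

at a cost $o(1)$ in total variation. Indeed, invariance lets us make the direction of $\tilde V^TY$ uniform. Its squared length is noncentral $\chi^2_\nu(t)$. By the local limit theorem, this law and that of $(1+t/p)\chi_\nu^2$ are both within $o(1)$ of $N(\nu+t,2\nu)$ in total variation.

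Define a scalar function $A$, a vector function $B$ and a symmetric matrix function $C$ of $\zeta$ by

$$\tilde Y^TN\tilde Y=p+t+\sqrt p\,A,\qquad B=\epsilon+G^TRZ^T\tilde Y,\qquad G^TRG=\gamma(I+C/\sqrt n).$$

Let $A_l,B_l,C_l$ be their Taylor coefficients at zero. In case (G), each is a polynomial in Gaussian variables of degree bounded in terms of $l$.

**Lemma 2.** *In case (G), $(A,B,C)$ converges in law, uniformly on compact subsets of the unit disc, to power series with independent centred Gaussian coefficients. In the limit, $A_l$ and the diagonal entries of $C_l$ have variance 2, while the entries of $B_l$ and those of $C_l$ above the diagonal have variance 1. In case (H) the same holds with $B_0$ and $C_0$ replaced by zero.*

*Proof.* Consider case (G) and condition on $Z$. Apart from $\epsilon$, each entry is a Gaussian quadratic form plus a constant. By (8), its matrix has operator norm $O(n^{-1/2})$ and Frobenius norm $O(1)$. By Lemma 1 its mean is $o_P(1)$. The bounded second moments give tightness of these analytic functions. The vanishing operator norms give joint asymptotic normality, by diagonalizing any linear combination and applying Lindeberg's theorem.

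Different entries are uncorrelated. For small positive $\zeta,\zeta'$, the identity $RR'=-(R-R')/(x-x')$, Lemma 1 and Cauchy's estimates give

$$\frac{n\operatorname{tr}RR'}{\gamma\gamma'}\xrightarrow{P}\frac1{1-\zeta\zeta'},\qquad\operatorname{tr}RR'H\xrightarrow{P}\frac{\zeta\zeta'}{1-\zeta\zeta'},$$

$$\frac{\operatorname{tr}NN'}p=\frac{\nu+\operatorname{tr}RH+x\operatorname{tr}RR'H}{p(1+y\zeta)(1+y\zeta')}\xrightarrow{P}\frac1{1-\zeta\zeta'}.$$

These yield the stated covariances.

Case (H) is obtained from case (G) by deleting $\epsilon=B_0$ and multiplying $G$ by $(G^TG/n)^{-1/2}=(I+C_0/\sqrt n)^{-1/2}$. This changes $B$ and $C$ to $B-B_0$ and $C-C_0$, up to $O_P(n^{-1/2})$. □

**Lemma 3.** *In either case of (9), let $M=D^{1/2}$ with $D=\operatorname{diag}(D_j)$. Put $\omega_j=y(D_j-1)$, $\kappa_j=\chi_j^2$ and $u_j=\chi_jk_j$, and suppose $\vartheta\in\Theta$. Then $\Pr(\vartheta\in\mathcal C)\to1$ and, uniformly on $|\zeta|=\varrho$,*

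$$\sqrt n(\hat m-m_\vartheta)=t/\sqrt p+A+2u^TB+\zeta u^TCu+O_P(n^{-1/2})h_\vartheta.\tag{11}$$

*Proof.* *Step 1: the noise variance.* The matrix $W^TW-H$ is positive semidefinite of rank $r$. All eigenvalues of $H$ are $p+O_P(\sqrt{np})$, and $\operatorname{tr}H=np+O_P(\sqrt{np})$. Interlacing therefore gives $\hat\sigma^2=1+O_P(y/n)$. It follows that $\hat\sigma^2x(\zeta)=x(\zeta')$ with $\zeta'=\zeta\{1+O_P(1/n)\}$, uniformly for $|\zeta|\le\rho_3$.

*Step 2: the leading eigenvalues.* Let $K=\operatorname{diag}(k_j)$. In the basis $(V,\tilde V)$, the Schur complement of $x-ZZ^T$ in $x-WW^T$ is

$$x(I-D^{1/2}G^TRGD^{1/2})=\frac{xy}{1+y\zeta}D^{1/2}(K^{-1}-\zeta C/\sqrt n)D^{1/2}.\tag{12}$$

This is the usual route to outlying eigenvalues (Benaych-Georges and Nadakuditi, 2011). Fix $\rho'\in(\rho_3,1)$. For real $\zeta\in(0,\rho']$, the number of $\ell_i$ above $x$ equals the number of negative eigenvalues of $(\zeta K)^{-1}-C/\sqrt n$.

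The $j$th diagonal entry of $(\zeta K)^{-1}$ is $(\zeta^{-1}-\omega_j)/(y+\omega_j)$. It is bounded below by a positive constant if $\omega_j\le1$. Otherwise its modulus is at least $|\zeta-1/\omega_j|/(1+y)$. Since $\sup\|C\|=O_P(1)$, Weyl's inequality and Step 1 show that the left side of the first condition in (6) is $O_P(n^{-1/2})$.

*Step 3: the expansion.* The distance defining $\varrho$ is at least $(\rho_2-\rho_1)/(2r+2)$. By Step 2, with probability tending to one there is an annulus of fixed width around $|\zeta|=\varrho$ on which $|1+y\zeta|\gtrsim1$ and $|1-\omega_j\zeta|\asymp1+|\omega_j|$. On this annulus

$$|k_j|\asymp\frac{y+\omega_j}{1+|\omega_j|},\qquad y\lesssim|k_j|\lesssim1,\qquad\Big|\frac{dk_j}{d\zeta}\Big|\lesssim|k_j|^2.\tag{13}$$

Let $m$ be $\hat m$ with $\hat\sigma$ replaced by 1. Block inversion and (12) give the exact formula

$$m=\frac t{\sqrt{np}}+\frac A{\sqrt n}+\Big(\chi+\frac B{\sqrt n}\Big)^T\Big(K^{-1}-\frac{\zeta C}{\sqrt n}\Big)^{-1}\Big(\chi+\frac B{\sqrt n}\Big).$$

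Now $K$ is bounded, $u=K\chi$ and $h_\vartheta=1+\|u\|^2$. Expanding the inverse to second order proves (11) for $m$ on the annulus.

Next,

$$\hat m(\zeta)+\frac1y=\frac{1+y\zeta'}{\hat\sigma^2(1+y\zeta)}\Big\{m(\zeta')+\frac1y\Big\},$$

and the prefactor is $1+O_P(y/n)$. By (13), the expansion of $m$ and Cauchy's estimate, both $y|m|$ and $|dm/d\zeta|$ are $O_P(h_\vartheta)$ near the circle. Hence $\hat m-m=O_P(h_\vartheta/n)$, and (11) follows.

*Step 4: coverage.* Put $q_j=\kappa_j(y+\omega_j)\ge0$. Let $\mathcal I$ index the poles $1/\omega_j$ inside the circle. For $l\ge0$, the Laurent coefficients of $m_\vartheta$ at $\zeta^l$ and $\zeta^{-l-1}$ are, respectively,

$$\sum_{j\notin\mathcal I}q_j\omega_j^l\qquad\text{and}\qquad-\sum_{j\in\mathcal I}(q_j/\omega_j)\,\omega_j^{-l}.\tag{14}$$

Taking $l=0$ and using (13), we get $\|h_\vartheta\|_\varrho\lesssim1+\|m_\vartheta\|_\varrho$. So (11) gives $\|\hat m-m_\vartheta\|_\varrho=O_P(n^{-1/2})(1+\|m_\vartheta\|_\varrho)$. The second condition in (6) therefore holds with probability tending to one. □

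The next lemma is the key to Theorem 2. It exhibits fluctuations that no invariant test can detect. The proof uses identities of Schwinger–Dyson type.

**Lemma 4.** *In case (G), put $J=I-(MM^T)^{-1}$ and $L=(yMM^T)^{-1}$, and suppose $J,L,\chi$ are bounded. For each $l\ge0$ and all tests $\phi$ satisfying $\phi(OY,OW)=\phi(Y,W)$ for every orthogonal $O$,*

$$\mathrm E\{\phi\,(JB_{l+1}-LB_l+\chi A_l)\}\to0,\qquad\mathrm E\{\phi\,(JC_{l+1}-LC_l+\chi B_{l+1}^T)\}\to0.\tag{15}$$

*Proof.* Write $M=O_1D^{1/2}O_2$ with $D$ diagonal and $O_1,O_2$ orthogonal. Invariance removes $O_2$. Replacing $(G,\epsilon,\chi)$ by $(GO_1,O_1^T\epsilon,O_1^T\chi)$ only rotates the expressions in (15). So we may assume $M=D^{1/2}$.

In the basis $(V,\tilde V)$, denote the first $r$ rows of $(Y,W)$ by $(Y_j,F_j^T)$ and the others by $(\tilde Y_i,z_i^T)$. Let $\partial_{ij}$ generate the rotation of one row of each kind:

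$$\partial_{ij}(Y_j,F_j)=(\tilde Y_i,z_i),\qquad\partial_{ij}(\tilde Y_i,z_i)=-(Y_j,F_j).$$

The log density $\mathcal L$ of (9) satisfies

$$\partial_{ij}\mathcal L=J_{jj}z_i^TF_j+g_j\tilde Y_i,\qquad g_j=\frac{Y_j}{1+t/p}-\frac{\epsilon_j}{\sqrt{D_j}}.$$

Rotations preserve both $\phi$ and Lebesgue measure. Therefore, for any polynomials $\Gamma_i$ in the data,

$$\mathrm E\Big\{\phi\sum_i(\partial_{ij}\Gamma_i+\Gamma_i\,\partial_{ij}\mathcal L)\Big\}=0.\tag{16}$$

Apply (16) to each Taylor coefficient of $\Gamma=\tilde Y+ZRZ^T\tilde Y$ and of $\Gamma=ZRF_k$. Use $\partial_{ij}R=-R(F_jz_i^T+z_iF_j^T)R$, and put $\Omega=\nu+\operatorname{tr}RH$. The two sums in (16) are

$$\mathcal S_j=xJ_{jj}F_j^TRZ^T\tilde Y+g_j(1+y\zeta)\tilde Y^TN\tilde Y-\Omega(Y_j+F_j^TRZ^T\tilde Y)-xF_j^TR^2Z^T\tilde Y,$$

$$\mathcal S_{jk}=J_{jj}F_j^THRF_k+g_j\tilde Y^TZRF_k-\Omega F_j^TRF_k+\mathbf 1_{j=k}\operatorname{tr}RH-F_j^TRHRF_k.$$

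Work on a small fixed circle. By Lemma 1, $\Omega=p(1+y\zeta)+O_P(1/y)$. By (8), $xG^TR^2Z^T\tilde Y=O_P(\sqrt p)$ and $G^TRHRG=O_P(1)$. Hence

$$\frac{D^{-1/2}(\mathcal S_j)_j}{1+y\zeta}=p\Big(1+\frac y\zeta\Big)J(B-B_0)+p(B_0-B)-pD^{-1}B_0+\sqrt{np}\,\chi A+O_P(\sqrt p).$$

Since $I-J=D^{-1}=yL$, this equals

$$\sqrt{np}\,\{J(B-B_0)/\zeta-LB+\chi A+o_P(1)\}.$$

For the second sum, we have

$$G^THRG=\sqrt{np}\,\zeta I+\sqrt p\,\zeta C+\sqrt n(C-C_0),\qquad\Omega G^TRG=\sqrt{np}\,\zeta I+\sqrt p\,\zeta C+O_P(1),$$

and $D^{-1}\operatorname{tr}RH=\sqrt{np}\,\zeta D^{-1}+O_P(1)$. The terms of order $\sqrt{np}$ cancel, which leaves

$$D^{-1/2}(\mathcal S_{jk})_{jk}D^{-1/2}=\sqrt n\,\{J(C-C_0)-\zeta LC+\chi(B-B_0)^T+o_P(1)\}.$$

By Cauchy's formula, each Taylor coefficient of the two remainders is $o_P(1)$. Each is also a Gaussian polynomial of bounded degree, so it tends to zero in $L^2$ by (F2). Comparing coefficients and using (16) proves (15). □

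**Proof of Proposition 1.** We prove the result in the whole setting of Lemma 3, with $\delta=t/\sqrt{2p}$. This suffices by (10). Coverage is part of that lemma.

The function $P^2m_\vartheta$ is a polynomial of degree at most $2r-1$, and all $2r$ zeros of $\Pi^2$ lie inside the contour. Expanding the contour to infinity shows that $m_\vartheta$ contributes zero to (5).

Let $\mathbf w=\varsigma_\vartheta^{-1/2}w_\vartheta\,(1,u^T)^T$. Its entries are polynomials of degree at most $r$ divided by $\Pi$, and $\langle\|\mathbf w\|^4\rangle=1$. These functions form a relatively compact family under uniform convergence on $\rho_1\le|\zeta|\le\infty$. In particular $|w_\vartheta|^2h_\vartheta/\varsigma_\vartheta$ is bounded on the contour, so the remainder in (11) contributes $o_P(1)$.

Expand, with real coefficients,

$$\mathbf w\mathbf w^T=\sum_{l\ge0}\begin{pmatrix}a_l&b_l^T\\b_l&c_l\end{pmatrix}\zeta^{-l}.$$

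Parseval's identity gives $\sum_l(a_l^2+2\|b_l\|^2+\|c_l\|_F^2)=1$. Each $Pu_j$ has degree at most $r-1$, so $b_0=0$ and $c_0=c_1=0$. Also $a_0=\prod_j\omega_j^2/\varsigma_\vartheta$. By (11),

$$T(\vartheta)=\delta a_0+\frac1{\sqrt2}\sum_{l\ge0}\{a_lA_l+2b_l^TB_l+\operatorname{tr}(c_{l+1}C_l)\}+o_P(1).$$

Neither $B_0$ nor $C_0$ occurs. Along any subsequence on which $\mathbf w$ converges, Lemma 2 shows that the second term tends to $N(0,1)$, in both cases (G) and (H). Relative compactness completes the proof. □

**Proof of Theorem 1.** Under $H_0$, the matrix $\tilde V^T(Y,W)$ is standard Gaussian and independent of $V^T(Y,W)$. Given the factors, $F=W^TV$ is a fixed matrix plus a standard Gaussian matrix. Project off the column space of the fixed matrix and apply (F1). This gives $\lambda_{\min}(F^TF/n)\ge1-O_P(n^{-1/2})$, uniformly over the law of the factors.

Condition on $V^T(Y,W)$, and rotate $V$ so that $D=F^TF/n$ is diagonal with decreasing entries. The test is unchanged when $W$ is multiplied on the right by an independent Haar orthogonal matrix. After this multiplication, the conditional law is case (H) with $t=0$ and $\chi=D^{-1/2}V^TY/\sqrt n$. The corresponding $\vartheta$ belongs to $\Theta$ with probability tending to one uniformly.

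On $\{\vartheta\in\mathcal C\}$ we have $T_{\min}\le T(\vartheta)$. The preceding proof applies to every sequence $(p,D,\chi)$ with $\vartheta\in\Theta$, and hence uniformly. The conditional rejection probability is therefore at most $\alpha+o(1)$ uniformly. □

**Proof of Theorem 2.** We construct nearly least favourable paths, in the spirit of Stein (1956).

*Step 1: reduction.* Restrict attention to $\sigma=1$ and $n_1\mu_1+n_2\mu_2=0$. The scaled grand mean is then one more column of $W$. This replaces $n$ by $n+1$ without changing any limit, so we keep the same notation.

Average $\phi_n$ over the orthogonal group. The resulting invariant test $\phi$ has size at most $\alpha+o(1)$, and its power is at least $\inf_{\mathcal A_n}\mathrm E\phi_n$. We may compute that power under (10).

*Step 2: a path from the null to the alternative.* Fix $\xi\in\mathbb R^r$ and a symmetric $r\times r$ matrix $\Xi$, and let $D=I+\Lambda$. For $s\in[0,1]$, take case (G) with

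$$t_s=st,\qquad M_s=\Big(I-\frac{1-s}{\sqrt n}\Xi\Big)D^{1/2},\qquad\mathrm E_sV^TY=D^{1/2}\{\sqrt n\chi-(1-s)\xi\}.$$

The point $s=1$ is (10). The point $s=0$ is a null point of the spiked model. Indeed $D_j^{-1}=y/(y+\omega_j)$ is bounded away from one, so $M_0^TM_0\succ I$ for large $n$.

Uniformly in $s$, the quantities $J,L,\chi$ of Lemma 4 converge. We use the same letters for their limits:

$$J=\operatorname{diag}\Big(\frac{\omega_j^*}{y^*+\omega_j^*}\Big),\qquad L=\operatorname{diag}\Big(\frac1{y^*+\omega_j^*}\Big),\qquad\chi_j=\sqrt{\kappa_j^*},$$

with $J_{jj}=1$ and $L_{jj}=0$ if $\omega_j^*=\infty$.

Under the law at $s$, we have $\|\tilde Y\|^2=p+t_s+\sqrt pA_0$, $\epsilon=B_0$ and $G^TG=nI+\sqrt nC_0$. Differentiating the Gaussian log density shows that the score of the path is

$$\delta^*A_0/\sqrt2+\xi^TB_0+\operatorname{tr}(\Xi C_0)+o_{L^2}(1).$$

Let $\mathcal K$ be the set of finite linear combinations of the entries of

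$$B_0,\qquad C_0,\qquad JB_{l+1}-LB_l+\chi A_l,\qquad JC_{l+1}-LC_l+\chi B_{l+1}^T\qquad(l\ge0).$$

Fix $\Psi\in\mathcal K$, and choose $\xi$ and $\Xi$ as its coefficients on the first two generators. By Lemma 4, the power $\pi_n(s)=\mathrm E_s\phi$ satisfies, uniformly in $s$,

$$\pi_n'(s)=\mathrm E_s\{\phi\,(\delta^*A_0/\sqrt2+\Psi)\}+o(1).$$

By Lemma 2 and (F2), along every sequence of values of $s$, the variable in parentheses is uniformly integrable and tends to a fixed law $N(0,v^2)$.

For a standard normal $\mathsf Z$ and any random variable $\phi\in[0,1]$, the Neyman–Pearson argument gives $\mathrm E\phi\mathsf Z\le\Phi'(\Phi^{-1}(\mathrm E\phi))$. Hence

$$\pi_n'(s)\le v\,\Phi'(\Phi^{-1}(\pi_n(s)))+o(1).$$

Thus $\Phi^{-1}\circ\pi_n$ has derivative at most $v+o(1)$ whenever $\pi_n$ lies in a fixed compact subset of $(0,1)$. Since $\pi_n(0)\le\alpha+o(1)$,

$$\limsup\pi_n(1)\le\Phi(-z_{1-\alpha}+v).\tag{17}$$

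*Step 3: minimizing $v$.* We now work in the Hilbert space spanned by the limiting Gaussian coefficients. By the projection theorem,

$$\inf_{\Psi\in\mathcal K}v=\frac{\delta^*}{\sqrt2}\sup\{\mathrm E\psi A_0:\ \psi\perp\mathcal K,\ \mathrm E\psi^2\le1\}.$$

For such a $\psi$, let $a(\zeta),b(\zeta),c(\zeta)$ be the power series with coefficients $\mathrm E\psi A_l$, $\mathrm E\psi B_l$ and $\mathrm E\psi C_l$. They belong to the Hardy space of the disc, and

$$\langle|a|^2+2\|b\|^2+\|c\|_F^2\rangle=2\mathrm E\psi^2\le2.$$

Orthogonality to $\mathcal K$ gives $b(0)=0$, $c(0)=0$ and

$$(J-\zeta L)b=-\zeta\chi a,\qquad(J-\zeta L)c=-\chi b^T.$$

With $\tilde u=(J-\zeta L)^{-1}\chi$, we obtain $b=-\zeta a\tilde u$ and $c=\zeta a\tilde u\tilde u^T$. On the unit circle $1+\|\tilde u\|^2=h$, where $h$ is $h_\vartheta$ at the limiting parameters. Therefore $\langle|a|^2h^2\rangle\le2$.

If $\omega_j^*<1$, then $\chi_j\ne0$ and $\tilde u_j$ has a pole at $\omega_j^*$. Since $c_{jj}$ is analytic, $a$ has a zero of order at least two there. These points are distinct. Jensen's formula and the inequality between the geometric and quadratic means give

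$$|a(0)|\le\prod_j\min(1,\omega_j^{*2})\,e^{\langle\log|a|\rangle}=\eta\,e^{\langle\log(|a|h)\rangle}\le\sqrt2\,\eta.$$

So $\inf v\le\eta\delta^*$, and (17) proves the theorem. □

**Proof of Theorem 3.** We again work under (10). The trigonometric polynomial $|P|^2h_\vartheta/\prod_j(1+|\omega_j|)^2$ converges. Its limit could vanish only at $\zeta=1$, and only if some $\omega_j^*=1$. In that case Assumption 4 makes the term containing $\kappa_j^*$ positive there. So the limit is strictly positive, and its zeros in (4) lie in the open disc.

Choose $\rho^*<1$ larger than the moduli of these zeros and larger than $1/\omega_j^*$ for every $\omega_j^*>1$. For $\rho>\rho^*$ and large $n$, no zero is moved. Then $\varsigma_\vartheta=c_\vartheta=\exp\langle\log(|P|^2h_\vartheta)\rangle$. Since $\exp\langle\log|P|^2\rangle=\prod_j\max(1,\omega_j^2)$, Proposition 1 gives

$$T(\vartheta)\xrightarrow{\mathcal L}N(\eta\delta^*,1).$$

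As $\vartheta\in\mathcal C$ with probability tending to one, it remains to prove

$$\sup_{\vartheta'\in\mathcal C}|T(\vartheta')-T(\vartheta)|=o_P(1).\tag{18}$$

All estimates below are uniform in $\vartheta'\in\mathcal C$.

Let $\mathcal I=\{j:\omega_j^*>1\}$. By (6), both $\vartheta$ and $\vartheta'$ have exactly the poles indexed by $\mathcal I$ inside the contour, and $1/\omega_j'-1/\omega_j\to0$ for $j\in\mathcal I$. Moreover $\|m_{\vartheta'}-m_\vartheta\|_\varrho=O_P(n^{-1/3})$. Each coefficient in (14) therefore differs by $O_P(n^{-1/3})$ between $\vartheta$ and $\vartheta'$.

Let $r_0=r-|\mathcal I|$. A measure with at most $r_0$ atoms is determined by its moments of orders $0,\dots,2r_0-1$. The Jacobian of the moment map is a confluent Vandermonde matrix with columns scaled by the masses, so it is nonsingular at distinct atoms with positive masses. Compactness and the inverse function theorem give

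$$|\omega_j'-\omega_j|+|q_j'-q_j|=O_P(n^{-1/3}),\qquad j\notin\mathcal I.\tag{19}$$

The second family in (14) shows that the measure with masses $q_j'/\omega_j'$ at $1/\omega_j'$, $j\in\mathcal I$, has the same weak limit as its unprimed version. On the unit circle, the contribution of $\mathcal I$ to $h_{\vartheta'}$ is the integral of $z\mapsto(1+yz)/|z-\zeta|^2$ against this measure. Thus the normalized trigonometric polynomials for $\vartheta'$ and $\vartheta$ have the same positive limit. Their zeros converge as well, and so

$$\big\|w_{\vartheta'}^2/\varsigma_{\vartheta'}-w_\vartheta^2/\varsigma_\vartheta\big\|_\varrho=o_P(1).$$

By (11), $\sqrt n\|\hat m-m_\vartheta\|_\varrho=O_P(1)$. It follows that

$$T(\vartheta')-T(\vartheta)=\frac{\sqrt{n/2}}{\varsigma_{\vartheta'}}\oint w_{\vartheta'}^2m_\vartheta\frac{d\zeta}{2\pi i\zeta}+o_P(1)=\sqrt{\frac n2}\sum_{j\notin\mathcal I}q_j\frac{w_{\vartheta'}(1/\omega_j)^2}{\varsigma_{\vartheta'}}+o_P(1),$$

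where we evaluated the residues outside the contour. The numerator of $w_{\vartheta'}(1/\omega_j)$ contains the factor $1-\omega_j'/\omega_j$, and $\varsigma_{\vartheta'}\gtrsim\prod_j(1+|\omega_j'|)^2$. By (19), each summand is $O_P(n^{-2/3})$. This proves (18). □

## References

Aoshima M, Yata K. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statist Sinica 2018;28:43–62.

Bai ZD, Miao BQ, Pan GM. On asymptotics of eigenvectors of large sample covariance matrix. Ann Probab 2007;35:1532–72.

Bai Z, Saranadasa H. Effect of high dimension: by an example of a two sample problem. Statist Sinica 1996;6:311–29.

Baik J, Ben Arous G, Péché S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann Probab 2005;33:1643–97.

Benaych-Georges F, Nadakuditi RR. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv Math 2011;227:494–521.

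Berger RL, Boos DD. P values maximized over a confidence set for the nuisance parameter. J Amer Statist Assoc 1994;89:1012–6.

Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. Ann Statist 2010;38:808–35.

Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland; 2001. p. 317–66.

Giglio S, Liao Y, Xiu D. Thousands of alpha tests. Rev Financ Stud 2021;34:3456–96.

Grenander U, Szegő G. Toeplitz Forms and Their Applications. University of California Press; 1958.

Janson S. Gaussian Hilbert Spaces. Cambridge University Press; 1997.

Leek JT, Storey JD. Capturing heterogeneity in gene expression studies by surrogate variable analysis. PLoS Genet 2007;3:e161.

Lettau M, Pelger M. Estimating latent asset-pricing factors. J Econometrics 2020;218:1–31.

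Liu A, Yan G, Wang Z. Adaptive tests of pricing restrictions with observed and latent factors. 2026. arXiv:2611.25549.

Meredith W. Measurement invariance, factor analysis and factorial invariance. Psychometrika 1993;58:525–43.

Onatski A, Moreira MJ, Hallin M. Asymptotic power of sphericity tests for high-dimensional data. Ann Statist 2013;41:1204–31.

Paul D. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statist Sinica 2007;17:1617–42.

Ross SA. The arbitrage theory of capital asset pricing. J Econom Theory 1976;13:341–60.

Shanken J. On the estimation of beta-pricing models. Rev Financ Stud 1992;5:1–33.

Stein C. Efficient nonparametric testing and estimation. In: Proc Third Berkeley Symp Math Statist Probab, Vol. 1. 1956. p. 187–95.

Wang J, Huang X, Feng L. Factor-adjusted location tests for high-dimensional time series. 2026. arXiv:2608.08483.

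Wang P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? 2026. arXiv:2612.45183.

Wang R, Xu X. High-dimensional two-sample test under spiked covariance. Manuscript, Beijing Institute of Technology; n.d.

Wang R, Xu X. On two-sample mean tests under spiked covariances. J Multivariate Anal 2018;167:225–49.
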